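# On the number of sub-problems in decomposition methods for MINLP with many blocks and few global constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**
A block-separable mixed-integer nonlinear program (MINLP) consists of $N$ blocks coupled by $m$ linear global constraints. For inequality constraints, Muts, Nowak and Hendrix proved that outer approximation by Pareto line search converges to a global optimum, but gave no bound on the work. This paper presents a finite inner- and outer-refinement algorithm that also admits equality constraints and, for fixed $m$ and accuracy $\varepsilon$, solves only $O(\log^2N)$ sub-problems per block. It detects infeasibility or returns a point whose objective error and global constraint violation are at most $\varepsilon$, relative to the largest range of a single block. The blocks are arbitrary compact sets, and sub-problems and master problems are assumed to be solved exactly. The dependence on $1/\varepsilon$ is polynomial, of degree $O(m^2)$.

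Two black-box lower bounds are proved for fixed $m$ and small $\varepsilon$. If $m\ge2$, deterministic methods restricted to Lagrangian and line search sub-problems need $\Omega((N/\varepsilon)^{m-1})$ of them per block. If sub-problems may have any convex objective and convex side constraints in the resources, $\Omega(\varepsilon^{-m})$ per block are still needed.

**Keywords** Decomposition method · Column generation · Global optimization · Mixed-integer nonlinear programming · Oracle complexity

## 1 Introduction

Many large optimization models consist of small nonconvex blocks that share a few resources. A decomposition method solves such a model through repeated calls to a global solver for the individual blocks. In this paper we investigate how the number of these calls grows with the number $N$ of blocks when the number $m$ of global constraints is small.

Errors are measured on the scale of one block. A tolerance $\varepsilon$ therefore bounds the combined error of all $N$ blocks and is not relaxed as $N$ grows.

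### 1.1 Guarantees for decomposition methods

#### 1.1.1 Multi-tree decomposition

Building on the resource-constrained reformulation of Bodur et al. (2016), Muts et al. (2021) developed a Decomposition-based Inner- and Outer-Refinement (DIOR) algorithm, their Algorithm 4. After column generation, it refines an outer MIP approximation by cone cuts obtained from Pareto line searches. Their Theorem 1 states that the algorithm finds a global optimum in finitely many iterations or generates a sequence converging to one. It assumes that all global constraints are inequalities, and it gives no rate.

#### 1.1.2 Lagrangian decomposition

By the Shapley–Folkman lemma, a solution of the convex relaxation can be rounded by changing $O(m)$ blocks (Aubin and Ekeland 1976). Udell and Boyd (2016) and Dubois-Taine and d'Aspremont (2024) give algorithms with guarantees of this type. The error is independent of $N$, but in general it cannot be made small compared with the range of one block.

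#### 1.1.3 Discretization and nonconvex cuts

Any accuracy can be reached by dividing the resources of each block into boxes of side $\varepsilon/N$ and minimizing the objective in every box. This takes $\lceil N/\varepsilon\rceil^m$ sub-problems per block.

Bounds for adaptive nonconvex cuts have a similar form. Under an exact penalty assumption, Zhang and Sun (2022) obtain $O((2T/\varepsilon)^d)$ iterations for multistage MINLP with horizon $T$ and state dimension $d$. Sun et al. (2021) obtain bounds for block-angular MILP that are exponential in the number of linking variables.

#### 1.1.4 Integer programs with few rows

More is known for explicitly given integer blocks. Eisenbrand and Weismantel (2020) and Chen et al. (2026) give exact algorithms whose running time depends on the largest coefficient. Brinkop et al. (2025) allow an additive constraint violation like ours. Their running time is exponential in the dimension of a block and in the size of its integer points. These results do not cover general nonconvex blocks that are accessible only through a sub-solver.

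### 1.2 Removing the polynomial dependence on the number of blocks

The factor $N^m$ arises because every block is approximated to accuracy $\varepsilon/N$. We approximate the blocks coarsely and cancel the accumulated error afterwards. The method has three steps:

1. Divide the resource space into *cells* whose size does not depend on $N$.
2. Determine, by column generation for *pairs of columns* from a common cell, how far the total resource vector can be shifted by moves inside cells.
3. Generate columns for a *net of directions* adapted to these shifts, and solve an inner MIP approximation.

For compact blocks and exact solves, Theorem 1 shows that

$$
O\Big(\log\frac{2N}{\varepsilon}\Big)\cdot\Big[\Big(\frac{Cm}{\varepsilon}\Big)^{(m+1)^2}+\Big(\frac{Cm}{\varepsilon}\Big)^{m+1}\ln(2N)\Big]
$$

sub-problems per block suffice, where $C$ is an absolute constant. No convexity, Lipschitz condition or constraint qualification is needed. To our knowledge, this is the first bound for general compact blocks that is sub-polynomial in $N$ for every fixed $m$ and $\varepsilon>0$. Theorem 2 shows that, for $m\ge2$ and small $\varepsilon$, the algorithm of Muts et al. cannot achieve such a bound.

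Several tools are borrowed. Sub-problems restricted to cells occur in the heuristic of Muts et al. (2021, Sect. 5). Step 2 uses the shallow-cut ellipsoid method (Grötschel et al. 1988). Sampling directions after an affine normalization is familiar from geometric coresets (Agarwal et al. 2004). Combining the Steinitz lemma with the pigeonhole principle follows Eisenbrand and Weismantel (2020). The new ingredient is the relaxation by pairs of columns and its use for error cancellation.

Section 2 defines the problem and Sect. 3 describes the column generation. Section 4 presents the complete algorithm and its convergence proof. Lower bounds follow in Sect. 5 and conclusions in Sect. 6.

## 2 Problem formulation and reformulations

Let $K=\{1,\dots,N\}$, and let $M_1,M_2$ partition $\{1,\dots,m\}$, where $m\ge1$. The problem is

$$
\min \sum_{k\in K}c_k^Tx_k\quad\text{s.t.}\quad
\sum_{k\in K}a_{ki}^Tx_k\le b_i\ (i\in M_1),\quad
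\sum_{k\in K}a_{ki}^Tx_k=b_i\ (i\in M_2),\quad x_k\in X_k. \tag{1}
$$

The sets $X_k$ contain all local nonlinear and integrality constraints. We assume only that they are nonempty and compact. The optimal value is $\nu^*$, with $\nu^*=\infty$ if (1) is infeasible. We write $\|\cdot\|$ for the Euclidean norm and $B$ for the Euclidean unit ball of the appropriate dimension.

### 2.1 Resource-constrained reformulation

Put $d=m+1$. Let $A_k$ have rows $c_k^T,a_{k1}^T,\dots,a_{km}^T$, indexed by $0,\dots,m$, and let $W_k=A_kX_k\subset\mathbb R^d$. In terms of the *resources* $w_k=A_kx_k$, problem (1) reads

$$
\min\sum_{k\in K}w_{k0}\quad\text{s.t.}\quad
\sum_{k\in K}w_{ki}\le b_i\ (i\in M_1),\quad
\sum_{k\in K}w_{ki}=b_i\ (i\in M_2),\quad w_k\in W_k. \tag{2}
$$

We assume throughout that

$$
W_k\subset[0,1]^d,\qquad k\in K. \tag{3}
$$

This is achieved by translating each block and dividing each nonconstant row by its largest range over a single block. Computing the ranges takes $2d$ sub-problems per block.

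A point $w\in\prod_kW_k$ is an *$\varepsilon$-solution* if it violates no global constraint by more than $\varepsilon$ and satisfies $\sum_kw_{k0}\le\nu^*+\varepsilon$. Local constraints hold exactly. Every computed resource vector is stored with a preimage in $X_k$.

### 2.2 Level reformulation

If some $b_i<0$, or if $b_i>N$ for some $i\in M_2$, then (2) is infeasible. For $i\in M_1$, a value $b_i>N$ can be replaced by $N$. After this preprocessing, choose a *level* $v\in[0,N]$ and put

$$
b=b(v):=(v,b_1,\dots,b_m)\in[0,N]^d .
$$

Let $n=2N$ and add the slack blocks

$$
W_k=\{w\in[0,1]^d:\ w_i=0,\ i\in M_2\},\qquad k=N+1,\dots,n.
$$

Together they supply any slack in $[0,N]$ for the objective and for each inequality. Hence

$$
\nu^*\le v\iff b(v)\in W_1+\dots+W_n. \tag{4}
$$

In Sects. 3 and 4, sums over $k$ run from $1$ to $n$ unless stated otherwise.

## 3 Column generation

This section describes the columns and cuts generated for one level. Given $\varepsilon\in(0,1]$, define

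$$
\eta=\frac\varepsilon2,\quad \ell=\Big\lceil\frac{52d}{\eta}\Big\rceil,\quad
\delta=\frac1\ell,\quad J=\ell^d,\quad \tau=\frac1{2J},\quad
\alpha=\frac1{4d},\quad\beta=4d^2 .
$$

None of these parameters depends on $N$.

### 3.1 Inner and outer approximation

Divide $[0,1]^d$ into $J$ closed cubes $D_u$ of side $\delta$, called cells. To *price* a direction $y\in\mathbb R^d$ means to solve the sub-problem

$$
h_{ku}(y)=\max\{y^Tw:\ w\in W_k\cap D_u\} \tag{5}
$$

for every block $k$ and cell $u$. This takes $J$ independent sub-problems per block. For slack blocks, (5) has a closed-form solution.

The first pricing identifies the set $U_k$ of cells that meet $W_k$. For $u\in U_k$, let $R_{ku}$ be the set of maximizers found so far, called *columns*, and let

$$
P_{ku}=\{w\in D_u:\ y^Tw\le h_{ku}(y)\text{ for every priced }y\}.
$$

Then $R_{ku}\subset W_k\cap D_u\subset P_{ku}$. The inner approximation MIP-IA is the feasibility problem

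$$
\Big\|\sum_k r_k-b\Big\|_\infty\le\eta,\qquad r_k\in\bigcup_{u\in U_k}R_{ku}, \tag{6}
$$

with one binary variable per column. The outer approximation MIP-OA is

$$
\sum_kw_k=b,\qquad w_k\in\bigcup_{u\in U_k}P_{ku}. \tag{7}
$$

By (4), MIP-OA is feasible whenever $\nu^*\le v$. We will choose the directions so that feasibility of (7) implies feasibility of (6). Only (6) then has to be solved.

### 3.2 Pairs of columns

Define

$$
V_k=\{(p,p'-p):\ p,p'\in R_{ku}\text{ for some }u\in U_k\}\subset\mathbb R^{2d}.
$$

An element of $V_k$ consists of a column and a move inside its cell. For $\xi=(\lambda,y)\in\mathbb R^d\times\mathbb R^d$, let

$$
\varphi(\xi)=\sum_k\max_{u\in U_k}\big[h_{ku}(\lambda-y)+h_{ku}(y)\big]-\lambda^Tb+\|\xi\|. \tag{8}
$$

We evaluate $\varphi(\xi)$ by pricing $\lambda-y$ and $y$. Let $p_k$ and $p_k'$ be the respective maximizers in a cell that attains the maximum in (8). For $\xi\ne0$, put

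$$
\zeta(\xi)=\Big(\sum_kp_k-b,\ \sum_k(p_k'-p_k)\Big)+\frac{\xi}{\|\xi\|}.
$$

It follows directly that

$$
\xi^T\zeta(\xi)=\varphi(\xi),\qquad
\zeta(\xi)\in\sum_kV_k-(b,0)+B,\qquad
\|\zeta(\xi)\|\le n\sqrt{2d}+1\le2nd. \tag{9}
$$

### 3.3 A column generation algorithm

Algorithm 1 maintains a set $\Gamma$ of vectors $\zeta$ and an ellipsoid $E=\xi^0+GB\subset\mathbb R^{2d}$ with $G$ invertible. Write $\xi^0=(\lambda^0,y^0)$, and let $G_y$ consist of the last $d$ rows of $G$. The algorithm uses the following components:

- The $4d$ *test points* are $\xi^0\pm\alpha Ge_i$, $i=1,\dots,2d$, where $e_i$ are the unit vectors.
- SHALLOWCUT$(E,\zeta)$ sets $g=G^T\zeta/\|G^T\zeta\|$ and returns the ellipsoid
$$
\{\xi^0+Gx:\ \|x\|^2+\alpha(g^Tx+1)(g^Tx-\alpha)\le1\}. \tag{10}
$$
- $\mathcal N$ is a maximal subset of the unit sphere of $\mathbb R^d$ with pairwise distances greater than $\tau/\beta$. Every unit vector is thus within $\tau/\beta$ of $\mathcal N$.

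**Algorithm 1** Column generation in cells

```
1: function colGen(b)
2:     R ← ∅,  Γ ← ∅,  E ← 2βB
3:     loop
4:         evaluate φ at all test points of E        # adds columns to R
5:         if all values are at most 1 then exit loop
6:         choose a test point ξ with φ(ξ) > 1
7:         Γ ← Γ ∪ {ζ(ξ)},  E ← shallowCut(E, ζ(ξ))
8:     L ← (G_y G_yᵀ)^(1/2)
9:     for x ∈ 𝒩 do price Lx + τy⁰                   # net of directions
10:    return R
```

The matrix $L$ is symmetric and positive definite, and

$$
G_yB=LB,\qquad \|G^T(0,a)\|=\|La\|\quad\text{for }a\in\mathbb R^d. \tag{11}
$$

Let $\Gamma^\circ=\{\xi:\ \zeta^T\xi\le1\text{ for all }\zeta\in\Gamma\}$.

**Proposition 1** *Throughout Algorithm 1, $\Gamma^\circ\cap2\beta B\subset E$. The loop is entered at most $1+64d^2\ln(16nd^3)$ times, and each pass prices at most $8d$ directions. Moreover, $|\mathcal N|\le2d(17d^2J)^{d-1}$.*

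*Proof* The inclusion holds initially. Suppose $\zeta=\zeta(\xi)$ is added, and let $\xi'=\xi^0+Gx\in E$ satisfy $\zeta^T\xi'\le1$. By (9),

$$
\zeta^T\xi'\le1<\zeta^T\xi\le\zeta^T\xi^0+\alpha\|G^T\zeta\|.
$$

Thus $\zeta\neq0$ and $-1\le g^Tx\le\alpha$. Hence $\xi'$ belongs to (10), and the inclusion is preserved.

To compute the volume of (10), rotate the $x$-coordinates so that $g=e_1$. Completing the square turns the inequality in (10) into

$$
(1+\alpha)\Big(x_1+\frac{\alpha(1-\alpha)}{2(1+\alpha)}\Big)^2+\sum_{i\ge2}x_i^2
\le1+\alpha^2+\frac{\alpha^2(1-\alpha)^2}{4(1+\alpha)}.
$$

The squared ratio of the new volume to the old volume is therefore at most

$$
\frac{(1+5\alpha^2/4)^{2d}}{1+\alpha}\le\exp\Big(\frac{5\alpha}8-\alpha+\frac{\alpha^2}2\Big)\le e^{-\alpha/4}.
$$

So each update multiplies the volume by at most $e^{-1/(32d)}$. By (9) and the inclusion, $E$ always contains $(2nd)^{-1}B$. Since $E$ starts as $8d^2B$, there are at most $32d\cdot2d\cdot\ln(16nd^3)$ updates. Each pass prices two directions per test point.

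Finally, let $\rho=\tau/\beta$. The balls of radius $\rho/2$ around the points of $\mathcal N$ are disjoint and lie in the shell with radii $1\pm\rho/2$. Comparing volumes gives $|\mathcal N|\le2d(1+2/\rho)^{d-1}$, and $2/\rho=16d^2J$. □

## 4 A DIOR algorithm for computing an ε-solution

### 4.1 DIOR using bisection

Algorithm 2 is run after the preprocessing of Sect. 2.2. It uses the method SOLVELEVEL$(v)$, which calls COLGEN$(b(v))$ and then solves (6). The method returns the first $N$ components of a solution, or *none* if (6) is infeasible.

**Algorithm 2** DIOR with column generation in cells

```
1: function cellDIOR(ε)
2:     ν_low ← 0,  ν_up ← N,  w* ← solveLevel(N)
3:     if w* = none then return "infeasible"
4:     while ν_up − ν_low > η do
5:         v ← (ν_low + ν_up)/2,  r ← solveLevel(v)
6:         if r = none then ν_low ← v                # MIP-OA is infeasible
7:         else ν_up ← v,  w* ← r
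8:     return (w*, ν_low)
```

### 4.2 Proof of convergence

We use two classical results.

- *Shapley–Folkman lemma* (Starr 1969). Let $S_1,\dots,S_n\subset\mathbb R^D$. Every point of $\operatorname{conv}\sum_kS_k=\sum_k\operatorname{conv}S_k$ is a sum of points $s_k\in\operatorname{conv}S_k$ such that $s_k\in S_k$ for all but at most $D$ indices.
- *Steinitz lemma* (Grinberg and Sevastyanov 1980). For any norm on $\mathbb R^D$, finitely many vectors of norm at most 1 with sum zero can be ordered so that all partial sums have norm at most $D$.

Consider the final state of one call of Algorithm 1. In Lemmas 1–5, assume that MIP-OA (7) has a solution $w$, with $w_k\in P_{ku_k}$. Define

$$
\psi(y)=\sum_k\max_{r\in R_{ku_k}}y^T(r-w_k).
$$

This is the support function of $\sum_k\operatorname{conv}R_{ku_k}-b$, so it is subadditive and positively homogeneous. By the definition of $P_{ku}$,

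$$
\psi(y)\ge0\qquad\text{for every priced }y. \tag{12}
$$

The first lemma shows that $L$ controls both the growth of $\psi$ and the shifts that pairs of columns provide.

**Lemma 1** *(a) If $\|x\|\le1/\beta$, then $\psi(y^0+Lx)\le1$. (b) If $\|La\|\le1/2$, then $(0,a)\in\operatorname{conv}\Gamma$.*

*Proof* Let $\xi=(\lambda,y)$ be a final test point. Since $\lambda-y$ was priced, $h_{ku_k}(\lambda-y)\ge(\lambda-y)^Tw_k$. Also $h_{ku_k}(y)\ge y^Tr$ for all $r\in R_{ku_k}$. Taking $u=u_k$ in (8) and using $\sum_kw_k=b$ gives

$$
1\ge\varphi(\xi)\ge\psi(y)+\|\xi\|.
$$

With (12), this yields $\psi(y)\le1$ and $\|\xi\|\le1$. By convexity, both inequalities hold on the convex hull of the test points. This hull contains $\xi^0+\beta^{-1}GB$, because $\alpha/\sqrt{2d}\ge1/\beta$. Projecting onto the $y$-coordinates and using (11) proves (a).

The inclusion $\xi^0+\beta^{-1}GB\subset B$ gives $\|\xi^0\|\le1$ and $GB\subset\beta B$. By Proposition 1,

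$$
\Gamma^\circ\cap2\beta B\subset E\subset(1+\beta)B.
$$

The set $\Gamma^\circ$ is convex and contains $0$, and $1+\beta<2\beta$. It therefore has no point outside $2\beta B$, and so $\Gamma^\circ\subset E$. In particular $0\in E$, which gives $\xi^0\in GB$ and hence $\Gamma^\circ\subset2GB$. Since $\Gamma^\circ$ is bounded, $\Gamma$ is nonempty.

Suppose $\|La\|\le1/2$ and $(0,a)\notin\operatorname{conv}\Gamma$. Then some $\xi\ne0$ satisfies $\xi^T(0,a)>\max_{\zeta\in\Gamma}\xi^T\zeta$. The maximum is positive, since otherwise $\Gamma^\circ$ would contain a ray. Scale $\xi$ so that the maximum equals 1. Then $\xi\in\Gamma^\circ\subset2GB$, and (11) gives $\xi^T(0,a)\le2\|La\|\le1$, a contradiction. □

**Lemma 2** *There are $q_k\in\operatorname{conv}R_{ku_k}$ such that $e:=\sum_kq_k-b$ satisfies $\|Le\|\le\tau$.*

*Proof* Given a unit vector $z$, choose $x\in\mathcal N$ with $\|x-z\|\le\tau/\beta$. By (12) and Lemma 1(a),

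$$
0\le\psi(Lx+\tau y^0)\le\psi(Lz)+\tau\,\psi\Big(y^0+L\frac{x-z}{\tau}\Big)\le\psi(Lz)+\tau .
$$

The map $z\mapsto\psi(Lz)$ is the support function of the compact convex set $L(\sum_k\operatorname{conv}R_{ku_k}-b)$. Let $f$ be the point of this set nearest to the origin. If $f\ne0$, the choice $z=-f/\|f\|$ gives $\psi(Lz)=-\|f\|$. Hence $\|f\|\le\tau$. □

The error $e$ may be large in the original coordinates. However, pairs of columns can produce approximately $J$ times the opposite shift.

**Lemma 3** *There are $(p_k,a_k)\in V_k$ with*

$$
\Big\|\sum_kp_k-b\Big\|_\infty\le3d,\qquad\Big\|\sum_ka_k+Je\Big\|_\infty\le3d.
$$

*Proof* We have $\|L(-Je)\|\le J\tau=1/2$. By Lemma 1(b) and (9), some point of $\operatorname{conv}\sum_kV_k$ is within distance 1 of $(b,-Je)$. Apply the Shapley–Folkman lemma in $\mathbb R^{2d}$, and replace each exceptional summand by an element $(p,0)$ of the corresponding $V_k$. Each replacement changes every coordinate by at most 1. The total deviation is at most $2d+1\le3d$ in every coordinate. □

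The columns $p_k$ need not be close to $w_k$. We next find a set of blocks on which these large differences cancel, while the small differences are represented proportionally.

**Lemma 4** *There are $T\subset\{1,\dots,n\}$ and $t\in[1/J,1]$ such that*

$$
\Big\|\sum_{k\in T}(p_k-w_k)\Big\|_\infty\le20d\delta,\qquad
\Big\|\sum_{k\in T}(q_k-w_k)-te\Big\|_\infty\le14d\delta,\qquad
\Big\|\sum_{k\in T}a_k-t\sum_ka_k\Big\|_\infty\le14d\delta .
$$

*Proof* Since $q_k$ and $w_k$ lie in the same cell, the vectors

$$
f_k=\big(p_k-w_k,\ (q_k-w_k)/\delta,\ a_k/\delta\big)
$$

belong to $[-1,1]^{3d}$. Let $S=\sum_kf_k$. Apply the Steinitz lemma to the vectors $(f_k-S/n)/2$ in the maximum norm. After renumbering the blocks,

$$
\Big\|\sum_{k\le l}f_k-\frac lnS\Big\|_\infty\le6d,\qquad l=0,\dots,n.
$$

For $j=0,\dots,J$, put $l_j=\lfloor jn/J\rfloor$ and $S_j=\sum_{k\le l_j}f_k$. Since $\|S\|_\infty\le n$,

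$$
\|S_j-(j/J)S\|_\infty\le6d+1\le7d. \tag{13}
$$

By Lemma 3, the first $d$ coordinates of $S$ are at most $3d$ in absolute value. Those of $S_j$ therefore lie in $[-10d,10d]^d$.

Cover this cube by $J=\ell^d$ cubes of side $20d\delta$. Among the $J+1$ indices, there are $i<j$ such that the first $d$ coordinates of $S_i$ and $S_j$ lie in a common cube. Take $T=\{l_i+1,\dots,l_j\}$, which may be empty, and $t=(j-i)/J$. The first claim follows from the choice of $i$ and $j$. By (13), $\|\sum_{k\in T}f_k-tS\|_\infty\le14d$. Since $\sum_k(q_k-w_k)=e$, this gives the other two claims. □

**Lemma 5** *MIP-IA (6) is feasible.*

*Proof* Put $\theta=(1-t)/(tJ)\in[0,1]$, and define

$$
z_k=p_k+\theta a_k\quad(k\in T),\qquad z_k=q_k\quad(k\notin T).
$$

Each $z_k$ is a convex combination of columns from a single cell of block $k$. Using $\theta tJ=1-t$, we obtain

$$
\sum_kz_k-b=\sum_{k\in T}(p_k-w_k)+\Big[te-\sum_{k\in T}(q_k-w_k)\Big]
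+\theta\Big[\sum_{k\in T}a_k-t\sum_ka_k\Big]+\theta t\Big[\sum_ka_k+Je\Big].
$$

We have $\theta t\le1/J\le\delta$. By Lemmas 3 and 4, the right-hand side has maximum norm at most $(20+14+14+3)d\delta=51d\delta$.

Apply the Shapley–Folkman lemma to $\sum_kz_k$, using for each block the columns of the cell just selected. Replace the at most $d$ exceptional summands by columns from their cells. This changes the sum by at most $d\delta$ in each coordinate. The resulting columns satisfy (6), because $52d\delta\le\eta$. □

These lemmas yield the main result.

**Theorem 1** *Let the sets $X_k$ be nonempty and compact, assume the normalization (3), and let $\varepsilon\in(0,1]$. Suppose that (5) and (6) are solved exactly. Put $\Lambda=1+\lceil\log_2(2N/\varepsilon)\rceil$. There is an absolute constant $C$ such that the following holds.*

1. *Algorithm 2 terminates. It either reports correctly that (1) is infeasible, or returns an $\varepsilon$-solution $w^*$ and a bound $\nu_{\rm low}\le\nu^*$ with $\sum_{k\in K}w^*_{k0}\le\nu_{\rm low}+\varepsilon$.*
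2. *It solves at most $\Lambda$ MIP master problems and at most*
$$
\Lambda\Big[\Big(\frac{Cm}\varepsilon\Big)^{(m+1)^2}+\Big(\frac{Cm}\varepsilon\Big)^{m+1}\ln(2N)\Big] \tag{14}
$$
*sub-problems per block. The sub-problems can be solved in $C\Lambda m^2\ln(2mN)$ parallel rounds.*
3. *If (1) is feasible and the algorithm is run with tolerances tending to zero, every accumulation point of the stored preimages of its outputs is a global minimizer of (1).*

*Proof* By (4) and Lemma 5, SOLVELEVEL$(v)$ returns *none* only if $\nu^*>v$. For $v=N$, this means that (1) is infeasible. For the other levels, it shows that $\nu_{\rm low}\le\nu^*$ is maintained.

Slack vectors are nonnegative and vanish on $M_2$. Hence the incumbent $w^*$ violates the global constraints by at most $\eta$, and its objective value is at most $\nu_{\rm up}+\eta$. After at most $\Lambda$ levels, $\nu_{\rm up}\le\nu_{\rm low}+\eta$. This proves the first statement.

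By Proposition 1, one level needs at most

$$
2d(17d^2)^{d-1}J^d+8dJ\big(1+64d^2\ln(16nd^3)\big)
$$

sub-problems per block. Substituting $J=\ell^d$ and $\ell\le210m/\varepsilon$ gives (14). Each pass of the loop in Algorithm 1 is one parallel round, and the net is one further round. This proves the second statement.

An accumulation point lies in the compact set $\prod_kX_k$. By continuity, it satisfies the global constraints and has objective value at most $\nu^*$. This proves the third statement. □

## 5 Lower bounds

In this section, $M_2=\emptyset$. A method knows $N$, $m$, $\varepsilon$ and the right-hand sides, and learns about $W_k$ only by solving sub-problems. Each answer is an optimal resource vector or the statement that none exists. The method must work whichever optimal vector is returned.

The instances below are finite unions of polytopes. A fixed translation of each block, with the corresponding shift of the right-hand sides, puts them in the form (3).

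### 5.1 Pareto line search

Algorithm 4 of Muts et al. (2021) uses two kinds of sub-problems. The first is the *Lagrangian sub-problem* $\min\{y^Tw:w\in W_k\}$, which also gives the ideal point. The second is the *line search*

$$
\min\{s\in\mathbb R:\ w\le v+sg,\ w\in W_k\},\qquad v\in\mathbb R^d,\ g\ge0. \tag{15}
$$

Each of its MIP iterations performs one line search per block.

**Theorem 2** *Let $m\ge2$, $N\ge2$ and $0<\varepsilon\le1/(32m)$, and put $Q=(N/(8m^2\varepsilon))^{m-1}$. A deterministic method that finds an $\varepsilon$-solution of every feasible instance, using only Lagrangian sub-problems and line searches, needs at least $NQ/2$ line searches on some instance. On the same instance, the outer bound of Algorithm 4 of Muts et al. (2021) stays below $\nu^*-\varepsilon$ during its first $\lfloor Q\rfloor$ MIP iterations.*

*Proof* For $x\in\Omega=[0,1/(2m)]^{m-1}$, let $\sigma(x)$ be the sum of its coordinates. In the *base instance*, every block consists of the points

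$$
(-\sigma(x),0,x),\qquad\Big(-\frac12-\sigma(x),1,x\Big),\qquad
F(x)=\Big(-\frac1{8N}-\sigma(x),\frac1{2N},x\Big),\qquad x\in\Omega.
$$

Set $b_1=1/2$ and $b_i=N/(4m)$ for $i\ge2$. Let $\nu_0=-1/8-(m-1)N/(4m)$.

A solution with violation at most $\varepsilon$ cannot use a point of the second kind. Its objective value is therefore at least $\nu_0-(m-1)\varepsilon$, and at least $\nu_0$ if it is feasible. Choosing $F$ at the centre of $\Omega$ in every block shows that $\nu^*=\nu_0$.

Put $\gamma=4m\varepsilon/N\le1/(8N)$. Call the points

$$
F'(x)=F(x)-(\gamma,0,\dots,0),\qquad x\in\Omega\cap\gamma\mathbb Z^{m-1},
$$

*candidates*. There are more than $Q$ of them. Each lies in the convex hull of the three base points with the same $x$. Adding a candidate to a block thus leaves every Lagrangian answer valid.

We claim that a line search answer is invalidated by at most one candidate. A candidate can invalidate it only by satisfying $F'(x)\le v+sg$ for some $s$ at which no base point is $\le v+sg$. If two candidates $F'(x)\ne F'(x')$ do so, then both satisfy this inequality at the larger of their two values of $s$, because $g\ge0$. Let $x''$ be the componentwise maximum of $x$ and $x'$. Then

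$$
\sigma(x'')\ge\min\{\sigma(x),\sigma(x')\}+\gamma .
$$

Hence the base point $F(x'')$ is also $\le v+sg$, a contradiction.

Suppose the method uses fewer than $NQ/2$ line searches on the base instance. Then at least $\lfloor N/2\rfloor$ blocks have a candidate that invalidates none of their answers. Add such a candidate to exactly $\lfloor N/2\rfloor$ blocks.

Pair each modified block with an unmodified one. In each pair, use the added point $F'(x)$ and the point of $F$ at the reflection of $x$ in the centre of $\Omega$. If a block is left over, let it use $F$ at the centre. This solution is feasible, with value

$$
\nu_0-\lfloor N/2\rfloor\gamma<\nu_0-m\varepsilon .
$$

On the modified instance, the method can receive the same answers and then returns the same point. That point has value at least $\nu_0-(m-1)\varepsilon$, so it is not an $\varepsilon$-solution.

For the last statement, note that after at most $Q$ iterations every block still has a candidate that invalidates no answer. The run is therefore also a valid run on a modified instance. Its outer bound is at most the optimal value of that instance, which is below $\nu_0-\varepsilon$. □

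### 5.2 General sub-problems

We now allow every sub-problem of the form

$$
\min\{f(w):\ w\in W_k\cap D\}, \tag{16}
$$

where the method chooses a convex function $f$ and a convex set $D$. This includes (5), and also (15) with $g\ne0$.

**Theorem 3** *Let $m\ge1$, $N\ge2$ and $0<\varepsilon\le1/(16m)$. Suppose a possibly randomized method solves at most $Q$ sub-problems (16) in total and, on every feasible instance, finds an $\varepsilon$-solution with probability at least $1/2$. Then*

$$
Q\ge\frac{N-1}2\Big\lfloor\frac1{16m\varepsilon}\Big\rfloor^m-1 .
$$

*Proof* Let $s=\lfloor1/(16m\varepsilon)\rfloor$ and $Z=\{0,\dots,2s-1\}^m$. Let $Z_0$ consist of the $s^m$ points of $Z$ whose coordinates are all even. Put $\omega(z)=2\varepsilon(-\sum_iz_i,\,z)$ and $a=(-\frac12,\frac12,0,\dots,0)$. For $z\in Z$ we have $\|\omega(z)\|_\infty\le1/4$. The base instance has $b_i=a_i$ for $i\ge1$ and

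$$
W_k=\{0\}\cup\{a+\omega(z):z\in Z\setminus Z_0\}\quad(k<N),\qquad
W_N=\{-\omega(z):z\in Z_0\}.
$$

Consider a solution with violation at most $\varepsilon$. The first constraint allows at most one nonzero block $k<N$. If there is none, the objective value is nonnegative. If there is one, the total resource vector is $a+\omega(z-z')$ with $z\ne z'$. The constraints then force $z\le z'$. In both cases the objective value is at least $-1/2+2\varepsilon$.

For $k<N$ and $z\in Z_0$, form a modified instance by adding $a+\omega(z)$ to $W_k$. Its optimal value is at most $-1/2$, so every $\varepsilon$-solution uses the added point.

The points whose addition would invalidate a base answer to (16) form a convex set disjoint from $W_k$. Suppose this set contains $a+\omega(z)$ and $a+\omega(z')$ for distinct $z,z'\in Z_0$. Let $2^j$ be the largest power of two dividing every coordinate of $z'-z$. Then $z+2^{-j}(z'-z)$ lies in $Z\setminus Z_0$ and on the segment from $z$ to $z'$, a contradiction. Each base answer is therefore invalid for at most one modified instance.

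Let the sub-solver return the base answer whenever it is valid, and fix the random choices of the method. For all but at most $Q$ modified instances, the run coincides with the run on the base instance. The output of that run is correct for at most one modified instance. Averaging over the $(N-1)s^m$ modified instances and the random choices gives $Q+1\ge(N-1)s^m/2$. □

## 6 Conclusions

For compact blocks and exact solves, Theorem 1 replaces asymptotic convergence by finite termination with an $\varepsilon$-solution, a valid lower bound and an explicit count of sub-problems. It also covers global equality constraints. For fixed $m$ and $\varepsilon$, the total of $O(N\log^2N)$ sub-problems is within a factor $O(\log^2N)$ of the lower bound in Theorem 3, provided $\varepsilon\le1/(16m)$. For $m\ge2$ and $\varepsilon\le1/(32m)$, deterministic methods based on Lagrangian sub-problems and Pareto line search need $\Omega(N^m)$.

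The dependence on the accuracy is not settled. The exponent of $1/\varepsilon$ is $(m+1)^2$ in (14) and $m$ in Theorem 3. As a result, (14) improves on uniform discretization only once $N$ exceeds a threshold of size $(2m/\varepsilon)^{O(m)}$. The analysis counts solves in exact real arithmetic and does not bound the time spent inside them. No numerical experiments were made.
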